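\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sd}{\mathsf{S}}
\newcommand{\pp}[1]{\textbf{\textit{(#1)}}}

\title{\LARGE\bf Scalable Certified Inference in Graphical Models\\ with Local Stein Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study certified inference in graphical models, where a marginal probability is bracketed by a linear program over pseudo-marginals that obey local Stein identities. The bracket is valid for every model, but the best known guarantee for width $\epsilon$ requires a program of quasi-polynomial size, even on lattices. We show that indexing the pseudo-marginals by small connected sets reduces the size to $\operatorname{poly}(1/\epsilon)$, independently of the number of variables, on every bounded-degree graph where total influence decays. This condition is also necessary. For any family of models with bounded degrees and marginals, either it holds and sets of size $\mc O(\log(1/\epsilon))$ suffice, or it fails and sets of size $\Omega(1/\epsilon)$ are needed. The proof linearizes the error into a shadow reward and truncates its expansion using spatial correlation decay. The same expansion gives a polynomial, dimension-free rate for a message-passing version of Stein variational gradient descent on targets that need not be log-concave.
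\end{abstract}

\section{INTRODUCTION}
Computing marginal probabilities is the basic inference task in graphical models \cite{wj}. Sampling and loopy message passing return an estimate whose accuracy rests on properties of the model that a user can seldom check. This has motivated \textit{certified inference}, which returns an interval that always contains the true value \cite{leisink,mooij}.

A general way to obtain such intervals is to impose local identities that the model is known to satisfy. Resampling a few variables from their conditional law does not change any expectation. These Stein identities, also called DLR or spin-flip equations, are linear in the local marginals, so the resulting interval is computed by linear programming (LP). The method was developed in \cite{cho1} and shown to converge asymptotically in \cite{cho2}. Recently, Fawzi and Fawzi \cite{fawzi} gave a rate: under spatial mixing, an LP of quasi-polynomial size achieves width $\epsilon$ on a lattice of fixed dimension.

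However, their LP stores a joint table on a ball of radius $\Theta(\log(1/\epsilon))$. The table is superpolynomial on the square lattice, and it has size $\exp(\operatorname{poly}(1/\epsilon))$ on graphs of exponential growth. This leaves open whether polynomially many local identities can determine a marginal, and for which models they do. A related gap appears in particle inference. Stein variational gradient descent (SVGD) \cite{svgd} with local kernels \cite{wang,zhuo} enforces only local identities, and these do not identify the target in general \cite{wang}.

We approach these questions through a scheme that Ying, Ding, Koppel and Lavaei \cite{ying}, building on \cite{qu}, use in multi-agent reinforcement learning. They linearize a nonlinear function of a local marginal into a \textit{shadow reward}, truncate the associated value function by correlation decay, and cancel terms with zero conditional mean. Their truncation keeps a ball, whereas ours keeps a sum of terms on small connected sets. Our contributions are as follows:
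\begin{itemize}
\item We prove that an LP of size $\operatorname{poly}(1/\epsilon)$ certifies any conditional marginal to width $\epsilon$, on every bounded-degree graph with decay of total influence (Theorem~\ref{thm:upper}). This covers the lattice Ising model at all temperatures above the critical one, the hard-core model below the tree uniqueness threshold, and colorings with at least $11\Delta/6$ colors.
\item We prove a converse. The width at level $k$ is either exponentially small or $\Omega(1/k)$, and the first case holds exactly when total influence decays (Theorem~\ref{thm:dichotomy}).
\item We extend the certificate to continuous models. A message-passing SVGD with $N$ particles and a constant step-size has average marginal error $\mc O(N^{-\alpha})$, where neither $\alpha>0$ nor the constant depends on the dimension (Theorem~\ref{thm:svgd}).
\end{itemize}

These results are related to, but different from, work on deterministic counting. For binary pairwise models, Weitz's tree \cite{weitz} already gives valid intervals efficiently when correlations decay on that tree. For general alphabets, Chen, Feng, Guo, Zhang and Zou \cite{cfgzz} obtain a polynomial-time approximation scheme from decay of total influence. Following Moitra \cite{moitra}, they recursively solve LPs whose variables describe a coupling. We borrow their device of revealing a sphere in random order, and we do not claim a new range of parameters for approximate counting. What is new is that one fixed relaxation of the marginals has polynomial size throughout this regime, together with the converse and the continuous extension.

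\subsection{Notations}
The graph $\mc G$ has vertex set $\mc N=\{1,\dots,n\}$, distance $d(\cdot,\cdot)$, and degrees at most $\Delta$, where $\Delta\ge2$. We write $\mc N_i^\kappa$ for the ball of radius $\kappa$ around $i$, so that $|\mc N_i^\kappa|\le\Delta^{\kappa+1}$. The set $\partial B$ consists of the vertices outside $B$ with a neighbor in $B$. For a measure $\mu$, we write $\mu(g)=\int g\,d\mu$. Total variation distance is denoted by $\TV$.

\section{PROBLEM FORMULATION}
Consider a distribution $\pi(x)\propto\prod_c\psi_c(x_c)$ on $\mc X^n$, where $c$ ranges over the cliques of $\mc G$ and $\psi_c\ge0$. Its marginal on $S$ is $\pi_S$, and $\E[\,\cdot\mid x_P]$ denotes conditional expectation under $\pi$. Until Section~\ref{sec:cont}, the alphabet $\mc X$ has finite size $q$.

\paragraph{Pinnings} A partial configuration $x_P$ is \textit{feasible} if it has positive probability. We assume that $x_P$ is feasible whenever all factors contained in $P$ are positive at $x_P$. This makes feasibility easy to check. It holds for positive factors, for the hard-core model, and for colorings with $q>\Delta$. We let $b>0$ be a lower bound on all nonzero probabilities $\pi_i(a\mid x_P)$.

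\paragraph{Local Stein Identities} For $B\subset\mc N$, let $T_Bg=\E[g\mid x_{\mc N\setminus B}]$. If $g$ depends only on $x_S$ and $B\cup\partial B\subset S$, then $T_Bg$ depends only on $x_S$ and is computed from the factors that meet $B$. For feasible evidence $x_O$ with $O\cap B=\emptyset$, we have $\E[g-T_Bg\mid x_O]=0$. For positive factors, these identities are equivalent to the single-site spin-flip equations.

\paragraph{Connected-Set Relaxation} Fix feasible evidence $x_O$ and a query vertex $v\notin O$. Let $\mc C_k$ be the collection of connected sets of at most $k$ vertices that contain $v$. The polytope $\mc P_k$ consists of the families $(\mu_S)_{S\in\mc C_k}$ such that:
\begin{enumerate}
\item[\pp{I}] $\mu_S$ is a probability distribution supported on $\{x_S:\pi(x_S\mid x_O)>0\}$;
\item[\pp{II}] $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subset S$ are in $\mc C_k$;
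\item[\pp{III}] $\mu_S(g-T_Bg)=0$ for all functions $g$ of $x_S$ and all $B\subset S\setminus O$ with $\partial B\subset S$.
\end{enumerate}
A connected set of size $s$ is the range of a walk of length $2(s-1)$ from any of its vertices. Hence $|\mc C_k|\le\Delta^{2k}$, and $\mc P_k$ has $\mc O((2q\Delta^2)^k)$ variables and constraints.

\paragraph{Certified Interval} The true conditional marginals belong to $\mc P_k$. Therefore, for every $a\in\mc X$,
\begin{equation}\label{eq:interval}
\min_{\mu\in\mc P_k}\mu_v(a)\ \le\ \pi_v(a\mid x_O)\ \le\ \max_{\mu\in\mc P_k}\mu_v(a).
\end{equation}
Let $\gap(k)$ be the largest width of this interval over all $v$, $a$ and $x_O$. Our goal is to determine when $\gap(k)$ decays exponentially.

\section{Truncated Certificate with Shadow Reward}\label{sec:cert}
The error $\TV(\mu_A,\pi_A(\cdot\mid x_O))$ on a set $A$ is a nonlinear utility of the local marginal $\mu_A$. As in \cite{ying}, we replace it by its subgradient, the shadow reward $r=\mathbf 1\{\mu_A>\pi_A(\cdot\mid x_O)\}$, for which
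\begin{equation}\label{eq:shadow}
\TV\big(\mu_A,\pi_A(\cdot\mid x_O)\big)=\mu_A\big(r-\E[r\mid x_O]\big).
\end{equation}
It thus suffices to write every centered local reward as a sum of terms $g-T_Bg$, which the constraints cancel, and a small remainder.

\subsection{Spatial Correlation Decay Assumption}
For a feasible $x_P$ and distinct $u,l\notin P$, define the influence of $l$ on $u$ by
\[
M_{ul}(x_P)=\sup_{y,y'}\TV\big(\pi_u(\cdot\mid x_P,x_l=y),\ \pi_u(\cdot\mid x_P,x_l=y')\big),
\]
where $y,y'$ range over the values that are feasible together with $x_P$.

\begin{assumption}\label{as:decay}
There exist an integer $R\ge1$ and $\theta\in(0,1)$ such that, for all feasible $x_P$ and all $u\notin P$,
\[
(1+R\log\Delta)\sum_{l\notin P:\ d(u,l)=R}M_{ul}(x_P)\le\theta .
\]
\end{assumption}
We write $D=\Delta^{R+1}$. The assumption concerns a single radius. It holds for large $R$ whenever the \textit{total influence}
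\[
I(R)=\sup_{x_P,\ u\notin P}\ \sum_{l\notin P:\ d(u,l)\ge R}M_{ul}(x_P)
\]
decays exponentially. The next lemma shows that the direction of influence matters only up to a constant.

\begin{lemma}\label{lem:sym}
Given $x_P$, let $c_{ul}(a,y)$ be the conditional covariance of $\mathbf 1\{x_u=a\}$ and $\mathbf 1\{x_l=y\}$. Then $\|c_{ul}\|_1/2\le M_{ul}\le\|c_{ul}\|_1/(2b)$. In particular, $M_{lu}\le M_{ul}/b$.
\end{lemma}
\begin{proof}
Omit $x_P$ and put $t_y=\TV(\pi_u(\cdot\mid x_l=y),\pi_u)$ for feasible $y$. Then $\|c_{ul}\|_1/2=\sum_y\pi_l(y)t_y$. Convexity gives $t_y\le M_{ul}$, and the triangle inequality gives $M_{ul}\le\sum_yt_y$. Now use $\pi_l(y)\ge b$ and $\|c_{ul}\|_1=\|c_{lu}\|_1$.
\end{proof}

\subsection{Truncated Expansion of the Shadow Reward}
Throughout this subsection, configurations are feasible and agree with the fixed evidence $x_O$.

\begin{definition}
A \textit{cell} is a triple $(u,P,g)$, where $O\subset P$, $u\notin P$, and $g$ is a bounded function of $(x_u,x_P)$ with $\E[g\mid x_P]=0$. Its \textit{amplitude} $\omega_g(x_P)$ is the oscillation of $g(\cdot,x_P)$ over the feasible values of $x_u$.
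\end{definition}
Since $g$ is centered, $|g|\le\omega_g$. To a cell we attach the block $B=\mc N_u^{R-1}\setminus P$ and the sphere $\Gamma=\{l\notin P:d(u,l)=R\}$, and we put $m=|\Gamma|$. For an ordering $\sigma=(l_1,\dots,l_m)$ of $\Gamma$, let $P_j=P\cup\{l_1,\dots,l_j\}$ and
\[
g_{\sigma,j}=\frac1{m!}\Big(\E[g\mid x_{P_j}]-\E[g\mid x_{P_{j-1}}]\Big).
\]
By the tower property, each $(l_j,P_{j-1},g_{\sigma,j})$ is a cell. These cells, over all $\sigma$ and $j$, are the \textit{children} of $(u,P,g)$. They obey a Bellman-type recursion in which $\theta$ acts as the discount factor.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:decay}, the following hold pointwise:
\[
\pp{I}\ \ g=(g-T_Bg)+\sum_{\sigma,j}g_{\sigma,j},\qquad\qquad
\pp{II}\ \ \sum_{\sigma,j}\omega_{g_{\sigma,j}}\le\theta\,\omega_g .
\]
\end{lemma}
\begin{proof}
We have $u\in B$ and $\partial B\subset P\cup\Gamma$, so the Markov property gives $T_Bg=\E[g\mid x_{P\cup\Gamma}]$. For each $\sigma$, the sum over $j$ telescopes to $T_Bg/m!$, because $\E[g\mid x_P]=0$. This proves \pp{I}, including the case $m=0$.

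For \pp{II}, fix $x_{P_{j-1}}$ and vary $x_{l_j}$. The quantity $\E[g\mid x_{P_j}]$ integrates the fixed function $g(\cdot,x_P)$ against laws that differ by at most $M_{ul_j}(x_{P_{j-1}})$ in total variation. Thus $\omega_{g_{\sigma,j}}\le\omega_gM_{ul_j}(x_{P_{j-1}})/m!$. In a uniformly random ordering, given $l_1,\dots,l_{j-1}$, the vertex $l_j$ is uniform on the remaining $m-j+1$ vertices. Since $m\le\Delta^R$, for every $x$ we get
\begin{equation}\label{eq:order}
\frac1{m!}\sum_{\sigma,j}M_{ul_j}(x_{P_{j-1}})\le\frac{\theta}{1+R\log\Delta}\sum_{j=1}^m\frac1{m-j+1}\le\theta .
\end{equation}
This completes the proof.
\end{proof}

Now let $A\ni v$ be connected and let $r$ be a function of $x_A$ with oscillation at most one. Enumerate $A\setminus O=\{u_1,u_2,\dots\}$ and put $O_j=O\cup\{u_1,\dots,u_j\}$. The \textit{root cells}, of depth zero, are
\[
\big(u_j,\ O_{j-1},\ \E[r\mid x_{O_j}]-\E[r\mid x_{O_{j-1}}]\big).
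\]
Their amplitudes are at most one, and their functions sum to $r-\E[r\mid x_O]$. Taking children repeatedly produces a forest. We give each cell two nested sets $S^-\subset S$. The \textit{domain} is $S=S^-\cup\mc N_u^R$, where $S^-=A$ for a root and $S^-$ is the domain of the parent otherwise.

\begin{proposition}\label{prop:expansion}
Let Assumption~\ref{as:decay} hold. \pp{I} For every cell, $g$ and $\omega_g$ depend only on $x_{S^-}$, and $B\cup\partial B\subset S$. If the cell has depth less than $t$, then $S$ is connected, contains $A$, lies within distance $tR$ of $A$, and satisfies $|S|\le|A|+tD$. \pp{II} For every $t\ge0$,
\[
\Big|\,r-\E[r\mid x_O]-\sum_{\text{cells of depth}<t}(g-T_Bg)\Big|\le|A|\,\theta^t .
\]
\end{proposition}
\begin{proof}
The vertex of a child and its newly pinned vertices lie in the ball $\mc N_u^R$ of its parent. Each generation therefore adds one ball, centered in the previous domain, and \pp{I} follows by induction. By Lemma~\ref{lem:step}\pp{I}, the expression inside the absolute value is the sum of $g$ over the cells of depth $t$. By Lemma~\ref{lem:step}\pp{II}, their amplitudes sum to at most $|A|\theta^t$.
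\end{proof}

The expansion reaches distance $tR$, but each of its terms involves only $\mc O(t)$ variables. This is what reduces the size of the LP.

\subsection{Algorithm Design}
The expansion is used only in the analysis. Algorithm~\ref{alg} needs no knowledge of $R$ or $\theta$, and by \eqref{eq:interval} its output is correct even if Assumption~\ref{as:decay} fails.

\begin{algorithm}[h]
\caption{Certified Inference With Connected Sets}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} factors $\{\psi_c\}$; evidence $x_O$; vertex $v$; value $a$; tolerance $\epsilon\in(0,1)$.
\FOR{$k=1,2,\dots$}
\STATE Enumerate $\mc C_k$ and solve the two linear programs in \eqref{eq:interval}.
\STATE If the interval has width at most $\epsilon$, return it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{CONVERGENCE ANALYSIS}
A point of $\mc P_k$ need not come from a global distribution, so we cannot simply integrate Proposition~\ref{prop:expansion}\pp{II}. We instead apply Lemma~\ref{lem:step} inside one domain at a time.

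\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:decay} holds. For all evidence $x_O$, all $\mu\in\mc P_k$ and all $A\in\mc C_k$,
\[
\TV\big(\mu_A,\pi_A(\cdot\mid x_O)\big)\le|A|\,\theta^{\lfloor(k-|A|)/D\rfloor}.
\]
In particular, $\gap(k)\le2\theta^{\lfloor(k-1)/D\rfloor}$. Algorithm~\ref{alg} stops with a linear program of size $\mc O(\epsilon^{-\gamma})$, where $\gamma=D\log(2q\Delta^2)/\log(1/\theta)$ and the constant does not depend on $n$.
\end{theorem}
\begin{proof}
Let $t=\lfloor(k-|A|)/D\rfloor$ and build the forest for the shadow reward in \eqref{eq:shadow}. For a cell of depth at most $t$, we have $S^-\in\mc C_k$. Call $\mu_{S^-}(g)$ its \textit{error} and $\mu_{S^-}(\omega_g)$ its \textit{mass}. The absolute error is at most the mass.

Consider a cell of depth less than $t$. Its domain $S$ is in $\mc C_k$, and by constraint \pp{II} its error and mass may be computed under $\mu_S$. Both statements of Lemma~\ref{lem:step} involve only $x_S$, and they hold on the support of $\mu_S$ by constraint \pp{I}. Integrate them against $\mu_S$. Constraint \pp{III} removes $g-T_Bg$, so the error of the cell equals the sum of the errors of its children. The masses of the children sum to at most $\theta$ times the mass of the cell.

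The errors of the roots sum to \eqref{eq:shadow}, and their masses sum to at most $|A|$. Induction on the depth gives the bound $|A|\theta^t$. Taking $A=\{v\}$ bounds $\gap(k)$. The algorithm therefore stops at some $k\le1+D\lceil\log(2/\epsilon)/\log(1/\theta)\rceil$, which gives the stated size.
\end{proof}

For the converse, we construct feasible points from a signed perturbation of $\pi$ far from the query vertex.

\begin{proposition}\label{prop:converse}
For every model and all integers $k,R\ge1$,
\[
I(R+k)\le\frac{qk}{b^2}\,\gap(k)\,I(R).
\]
\end{proposition}
\begin{proof}
Since $I$ is nonincreasing, we may assume $I(R)>0$. Choose $v$ and $x_O$ that attain $I(R+k)$, and condition on $x_O$ throughout. Let $L=\{l\notin O:d(v,l)\ge R+k\}$. By Lemma~\ref{lem:sym}, there is a value $a$ such that
\[
\sum_{l\in L}\sum_y|c_{vl}(a,y)|\ge\frac{2b}{q}\,I(R+k).
\]
Let $g_l(x_l)$ be $\mathbf 1\{c_{vl}(a,x_l)>0\}$ minus its mean, and put $G=\sum_{l\in L}g_l$. Because $\sum_yc_{vl}(a,y)=0$,
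\begin{equation}\label{eq:cov}
\E\big[\mathbf 1\{x_v=a\}\,G\big]\ge\frac bq\,I(R+k).
\end{equation}

Every $S\in\mc C_k$ lies in $\mc N_v^{k-1}$, so its distance from $L$ exceeds $R$. Reveal the vertices of $S\setminus O$ one at a time. Revealing $u$ after a pinning $x_P$ changes the conditional mean of $G$ by at most
\[
\sum_{l\in L}M_{lu}(x_P)\le\frac1b\sum_{l\in L}M_{ul}(x_P)\le\frac{I(R)}b .
\]
Hence $|\E[G\mid x_S]|\le kI(R)/b$.

Set $\tau=b/(kI(R))$, and let $\mu_S$ be the marginal of the signed measure $(1+\tau G)\pi$. Then $\mu_S=(1+\tau\E[G\mid x_S])\pi_S$ is a probability distribution, so constraints \pp{I} and \pp{II} hold. For $B\subset S\setminus O$, the function $G$ does not depend on $x_B$. Thus $\E[(1+\tau G)(g-T_Bg)]=0$, which is constraint \pp{III}. Both $\mu$ and the true marginals lie in $\mc P_k$, so \eqref{eq:cov} gives $\gap(k)\ge\tau bI(R+k)/q$. Substituting $\tau$ proves the claim.
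\end{proof}

\begin{theorem}\label{thm:dichotomy}
Consider any family of models with common $\Delta$, $q$ and $b$, and let $\overline{\gap}$ and $\overline I$ denote suprema over the family. The following are equivalent:
\begin{enumerate}
\item[\pp{I}] Assumption~\ref{as:decay} holds with common $R$ and $\theta$;
\item[\pp{II}] there exist $C,c>0$ with $\overline{\gap}(k)\le Ce^{-ck}$ for all $k$;
\item[\pp{III}] $\overline{\gap}(k)<b^2/(qk)$ for at least one $k$;
\item[\pp{IV}] there exist $C,c>0$ with $\overline I(R)\le Ce^{-cR}$ for all $R$.
\end{enumerate}
Consequently, the level needed for width $\epsilon$ is $\mc O(\log(1/\epsilon))$ if these conditions hold, and it is at least $b^2/(q\epsilon)$ otherwise.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives \pp{I}$\Rightarrow$\pp{II}. The implications \pp{II}$\Rightarrow$\pp{III} and \pp{IV}$\Rightarrow$\pp{I} follow by taking $k$ and $R$ large.

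Suppose that \pp{III} holds, and put $\phi=qk\,\overline{\gap}(k)/b^2<1$. For each model, $I(1)$ is finite, and Proposition~\ref{prop:converse} gives
\[
I(1)\le\Delta^{k+1}+I(1+k)\le\Delta^{k+1}+\phi I(1).
\]
Applying the proposition repeatedly, we obtain $I(1+jk)\le\phi^j\Delta^{k+1}/(1-\phi)$ for all $j\ge0$. Since $I$ is nonincreasing, \pp{IV} follows. The last claim restates \pp{II} and the negation of \pp{III}.
\end{proof}

\begin{remark}[Models Covered]
Published influence bounds verify Assumption~\ref{as:decay}, after Lemma~\ref{lem:sym} is used to reverse direction where needed.
\begin{itemize}
\item On a lattice, spheres grow polynomially, so any bound $M_{ul}\le Ce^{-cd(u,l)}$ suffices. For the ferromagnetic Ising model on a box in $\mathbb Z^p$, the influence under any pinning is at most the zero-field correlation of $x_u$ and $x_l$ \cite{dss}. That correlation decays exponentially at all temperatures above the critical one \cite{abf}.
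\item For the hard-core model with $\Delta\ge3$ and fugacity below $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, total influence decays exponentially \cite{clv}. Above $\lambda_c$, distant boundary conditions on regular trees give root marginals that stay separated \cite{kelly}. Both conditioned laws give points of $\mc P_k$, so $\overline{\gap}(k)$ does not tend to zero.
\item Coupling independence implies that the total influence on a sphere decays exponentially in its radius. It holds for colorings with $\Delta\ge3$ and $q\ge11\Delta/6$ \cite{cfgzz}.
\end{itemize}
\end{remark}

\begin{remark}[A Single Region Is Insufficient]
The LP of \cite{fawzi} imposes the spin-flip equations in one region $\Lambda$ and has at least $2^{|\Lambda|}$ variables. Take the zero-field ferromagnetic Ising model with coupling $\beta>0$. If $l\notin\Lambda$, both laws $\pi(\cdot\mid x_l=\pm1)$ satisfy its constraints. By Griffiths' inequality, its width is then at least $\E[x_vx_l]\ge(\tanh\beta)^{d(v,l)}$. Thus $\Lambda$ must contain a ball of radius $\Omega(\log(1/\epsilon))$. This forces size $\exp(\Omega(\log^p(1/\epsilon)))$ on large boxes of $\mathbb Z^p$, and $\exp(\epsilon^{-\Omega(1)})$ on large regular trees of degree at least three. No sharper analysis of that LP can therefore give Theorem~\ref{thm:upper}.
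\end{remark}

\section{EXTENSION TO CONTINUOUS MODELS}\label{sec:cont}
We now take $\mc X=\R$ and $O=\emptyset$. All configurations are feasible, and conditional laws are defined by their densities. Lemma~\ref{lem:step} and Proposition~\ref{prop:expansion} hold with the same proofs.

\begin{assumption}\label{as:smooth}
The target is $\pi\propto e^{-V}$ with $V(x)=\|x\|^2/2+\sum_cW_c(x_c)$. Each $W_c$ is smooth, and $|\partial^\alpha W_c|\le w$ for all $\alpha\in\{0,1,2\}^c$.
\end{assumption}
Such a target may have multimodal marginals. We measure error by $\operatorname{dist}(\nu_A,\pi_A)=\sup_r|\nu(r)-\pi(r)|$, where $r$ ranges over smooth functions of $x_A$ with $|\partial^\alpha r|\le1$ for all $\alpha\in\{0,1,2\}^A$. This distance metrizes weak convergence.

The finite-particle bounds for SVGD in \cite{bbg,improved} grow with the dimension, and the Wasserstein exponent in \cite{bbg} is of order $1/n$. Dimension-free bounds between marginals of densities appear in \cite{cui}. Here we need such a bound for an empirical measure, in terms of a computable discrepancy.

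\paragraph{Kernel} Let $k_0(y,y')=\frac13\big(1+\tanh y\tanh y'+(1+|y-y'|)e^{-|y-y'|}\big)$. This kernel is $C^2$, has bounded first and second derivatives, and satisfies $|k_0|\le1$. For a communication radius $\kappa$, define
\[
K_i(x,x')=\sum_{m=0}^{\kappa}(2\Delta)^{-m}\sum_{\text{walks }i=i_0,\dots,i_m}\ \prod_{j=0}^mk_0(x_{i_j},x'_{i_j}),
\]
and let $\mc H_i$ be its reproducing kernel Hilbert space.

\paragraph{Local Discrepancy} As in \cite{barp}, we damp the Stein operator with a weight, here $a_i=(1+x_i^2)^{-1/2}$:
\[
\mc A_ih=\partial_i(a_ih)-a_ih\,\partial_iV=a_i\partial_ih+s_ih,\qquad s_i=\partial_ia_i-a_i\partial_iV .
\]
The function $s_i$ depends only on $\mc N_i^1$ and is bounded, as are its first derivatives. For a probability measure $\nu$, put $\varphi_i^\nu=\int\mc A_iK_i(x,\cdot)\,d\nu(x)$, with $\mc A_i$ acting on $x$, and $\sd_i(\nu)=\|\varphi_i^\nu\|_{\mc H_i}$. The reproducing property gives $\nu(\mc A_ih)=\langle h,\varphi_i^\nu\rangle$ for $h\in\mc H_i$.

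\paragraph{Particle Update} Draw $x^1,\dots,x^N$ independently from the standard Gaussian. With $\nu$ denoting their current empirical measure, update simultaneously
\begin{equation}\label{eq:svgd}
x_i^p\leftarrow x_i^p+\eta\,(a_i\varphi_i^\nu)(x^p),\qquad i\in\mc N,\quad 1\le p\le N .
\end{equation}
The output $\widehat\nu$ is the empirical measure after a uniformly random number of steps in $\{0,\dots,N-1\}$.

Fix $\delta\in(0,1)$ and an upper bound $\bar\theta<1$ on $\theta$. Below, Assumptions~\ref{as:decay} and~\ref{as:smooth} are in force, and constants depend only on $\Delta,R,w,\delta,\bar\theta$. For $\rho\in(0,1]$, define
\[
\|g\|_\rho=\sup_x\sum_{\alpha\in\{0,1,2\}^n}\frac{\rho^{|\alpha|}}{\alpha!}\,|\partial^\alpha g(x)| .
\]
This norm is submultiplicative by the Leibniz rule. The first lemma is a real-variable counterpart of the fact that coupling independence implies zero-freeness \cite{shao}.

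\begin{lemma}\label{lem:jet}
There is a constant $\rho\in(0,1]$ such that $\|\E[g\mid x_P]\|_\rho\le2\|g\|_\rho$ for all $P$, all $u\notin P$, and all functions $g(x_u,x_P)$.
\end{lemma}
\begin{proof}
Work in the algebra $\R[Z_1,\dots,Z_n]/(Z_1^3,\dots,Z_n^3)$ with the $\ell_1$ norm on coefficients. For a function $f$ of $x_P$, let $Jf=\sum_\alpha\rho^{|\alpha|}\partial^\alpha f(x_P)Z^\alpha/\alpha!$ and $J^\circ f=Jf-f$. The map $J$ is multiplicative. Define
\[
e(\rho)=\sup_{P,u,x_P}\int\|J^\circ\pi_u(y\mid x_P)\|\,dy .
\]
For a fixed model, every conditional density is a Gaussian density times a function with bounded mixed derivatives of these orders. So we may differentiate under integrals, $e$ is continuous on $[0,1]$, and $e(0)=0$. Since $\|\E[g\mid x_P]\|_\rho\le(1+e(\rho))\|g\|_\rho$, it suffices to find a constant $\rho$ with $e(\rho)\le1$.

Fix $P,u,x_P$ and an ordering of the sphere $\Gamma$. Then
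\[
\pi_u(y\mid x_P)=\int F\prod_{j=1}^mp_j\,dx_\Gamma,\qquad F=\pi_u(y\mid x_{P\cup\Gamma}),\quad p_j=\pi_{l_j}(x_{l_j}\mid x_{P_{j-1}}).
\]
Apply $J$ in the variables $x_P$ only. We have $\int\|J^\circ p_j\|\,dx_{l_j}\le e$ and $\int J^\circ p_j\,dx_{l_j}=0$. The density $F$ involves only factors inside $\mc N_u^R$, so $\int\|J^\circ F\|\,dy\le C_1\rho$ for a constant $C_1\ge1$.

Suppose that $e\le1$, and expand $(F+J^\circ F)\prod_j(p_j+J^\circ p_j)$. Integrate first in $y$ and then in $x_{l_m},\dots,x_{l_1}$. The terms containing $J^\circ F$ contribute at most $2^DC_1\rho$. The other terms with at least two factors $J^\circ p_j$ contribute at most $2^De^2$.

In the term whose only such factor is $J^\circ p_j$, integrating out the later variables turns $F$ into $\pi_u(y\mid x_{P_j})$. Each coefficient $f$ of $J^\circ p_j$ has integral zero in $x_{l_j}$. Splitting it into positive and negative parts gives
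\[
\int\Big|\int f\,\pi_u(y\mid x_{P_j})\,dx_{l_j}\Big|\,dy\le M_{ul_j}(x_{P_{j-1}})\int|f|\,dx_{l_j}.
\]
This term therefore contributes at most $e\,\E[M_{ul_j}(x_{P_{j-1}})\mid x_P]$. Sum over $j$, average over orderings, and use \eqref{eq:order}. We conclude that
\[
e\le\bar\theta e+2^D(C_1\rho+e^2)\qquad\text{whenever }e\le1 .
\]
Put $e_*=(1-\bar\theta)2^{-D-1}$ and $\rho_*=(1-\bar\theta)e_*/(2^{D+2}C_1)$. The inequality excludes $e(\rho)=e_*$ for every $\rho\le\rho_*$. By continuity, $e(\rho_*)<e_*\le1$.
\end{proof}

We fix this $\rho$. The next two lemmas convert block identities into quantities that the discrepancies control.

\begin{lemma}\label{lem:solve}
For a cell with block $B$ and domain $S$, there are functions $h_j$ of $x_S$ with $g-T_Bg=\sum_{j\in B}\mc A_jh_j$ and $\|h_j\|_\rho\le C\|g\|_\rho$.
\end{lemma}
\begin{proof}
Let $\Psi=\exp(-\sum_{c\cap B\ne\emptyset}W_c)$, and let $\mathsf G_{B'}$ denote standard Gaussian averaging over $x_{B'}$, which does not increase $\|\cdot\|_\rho$. The functions $\Psi$, $1/\Psi$ and $1/\mathsf G_B\Psi$ depend on at most $D$ variables and have norm at most $C$. Since $T_Bg=\mathsf G_B(\Psi g)/\mathsf G_B\Psi$, the function $f=\Psi(g-T_Bg)$ satisfies $\mathsf G_Bf=0$ and $\|f\|_\rho\le C\|g\|_\rho$.

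Averaging the variables of $B$ one at a time gives $f=\sum_{j\in B}f_j$, with $\mathsf G_{\{j\}}f_j=0$ and $\|f_j\|_\rho\le2\|f\|_\rho$. With $\mathbf e_j$ the $j$-th unit vector, the equation $\partial_jQ_j-x_jQ_j=f_j$ has the solution
\[
Q_j(x)=-\int_0^\infty f_j(x+y\mathbf e_j)e^{-x_jy-y^2/2}dy=\int_0^\infty f_j(x-y\mathbf e_j)e^{x_jy-y^2/2}dy .
\]
Differentiate the first formula when $x_j\ge0$ and the second when $x_j<0$. Since $\int_0^\infty(1+y)^2e^{-|x_j|y-y^2/2}dy\le C/(1+|x_j|)$, we obtain $\|Q_j/a_j\|_\rho\le C\|f_j\|_\rho$. Take $h_j=Q_j/(a_j\Psi)$. From $\partial_jV=x_j-\partial_j\log\Psi$ we get $\mc A_jh_j=f_j/\Psi$, and summing over $j$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ksd}
Let $S$ be connected, with $s=|S|\le\kappa/2$. For every probability measure $\nu$, every $j\in S$ and every function $h$ of $x_S$,
\[
|\nu(\mc A_jh)|\le C^s\|h\|_\rho\,\sd^{1-\delta},\qquad\text{where }\sd=\max_{l\in S}\sd_l(\nu).
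\]
\end{lemma}
\begin{proof}
Label $S=\{1,\dots,s\}$. From each $l\in S$ there is a walk of length $2(s-1)$ with range $S$, and $k_0-1/3$ is positive semidefinite. Hence $K_l-C^{-s}k_0^{\otimes S}$ is positive semidefinite, so the $\mc H_l$ norm is at most $C^s$ times the tensor-product norm. The space of $k_0$ contains $1$ and $\tanh$. It also contains the Sobolev space $H^2(\R)$ continuously, since that is the space of its Mat\'ern summand.

Fix a smooth $\chi\ge0$, supported in $(-1,1)$, whose integer translates sum to one. For $z\in\mathbb Z^l$, put $\chi_z=\prod_{i\le l}\chi(x_i-z_i)$. For an integer $L\ge0$, put $\zeta_L=\sum_{z\in\mathbb Z^s,\,\|z\|_1\le L}\chi_z$. The number of terms is at most $e^{\delta L/2}\sum_ze^{-\delta\|z\|_1/2}\le C^se^{\delta L/2}$.

We first bound the tails of $\nu$. For $\tau\ge0$, let
\[
f_\tau(y)=\frac{\tanh(y-\tau)+\tanh(y+\tau)}2=\frac{\sinh2y}{\cosh2y+\cosh2\tau}.
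\]
Then $\|f_\tau-\tanh\|_{H^2}\le C(1+\tau)$. For $|y|\ge1$ we have $|f_\tau'|\le3|f_\tau|$, and for $|y|\ge\max(1,\tau)$ we have $|f_\tau|\ge1/3$. As $|x_l|\to\infty$, we have $a_l\to0$ and $s_l+\operatorname{sign}(x_l)\to0$, uniformly in the other variables. So there is a constant $y_0\ge1$ such that $\mc A_lf_\tau(x_l)\le-|f_\tau(x_l)|/2$ for $|x_l|\ge y_0$. On $[-y_0,y_0]$, both $|f_\tau|$ and $|f_\tau'|$ are at most $Ce^{-2\tau}$. Together these facts give
\[
\mathbf 1\{|x_l|\ge\tau\}\le Ce^{-2\tau}-6\,\mc A_lf_\tau(x_l).
\]
Multiply by $\chi_z$ with $z\in\mathbb Z^{l-1}$. This factor does not depend on $x_l$, so it commutes with $\mc A_l$, and
\begin{equation}\label{eq:tail1}
\nu\big(\chi_z\mathbf 1\{|x_l|\ge\tau\}\big)\le Ce^{-2\tau}\nu(\chi_z)+C^s(1+\tau)\,\sd .
\end{equation}
Grouping lattice points by the first coordinate at which their partial $\ell_1$ norm exceeds $L$ gives
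\[
1-\zeta_L\le\sum_{l=1}^s\ \sum_{z\in\mathbb Z^{l-1},\,\|z\|_1\le L}\chi_z\mathbf 1\{|x_l|\ge L-\|z\|_1\}.
\]
Apply \eqref{eq:tail1} to each term in the coordinates $l,l-1,\dots,1$, using $\chi(x_i-z_i)\le\mathbf 1\{|x_i|\ge(|z_i|-1)_+\}$. This yields
\begin{equation}\label{eq:tail2}
\nu(1-\zeta_L)\le C^se^{\delta L/2}\big(e^{-2L}+(1+L)\sd\big).
\end{equation}

Now split $h=\zeta h+(1-\zeta)h$ with $\zeta=\zeta_{L+2s}$. For $z\in\mathbb Z^s$, the function $\chi_zh$ is supported on a cube of volume $2^s$, and its mixed derivatives are at most $C^s\|h\|_\rho$. Therefore $\|\zeta h\|_{\mc H_j}\le C^se^{\delta L/2}\|h\|_\rho$. Wherever $\zeta_L>0$, we have $\|x_S\|_1<L+s$, and so $\zeta=1$ nearby. Hence $|\mc A_j((1-\zeta)h)|\le C\|h\|_\rho(1-\zeta_L)$. With \eqref{eq:tail2},
\[
|\nu(\mc A_jh)|\le C^s\|h\|_\rho\,e^{\delta L/2}\big(e^{-2L}+(1+L)\sd\big).
\]
If $0<\sd\le1$, take $L=\lceil\log(1/\sd)\rceil$. If $\sd=0$, let $L\to\infty$. If $\sd>1$, use $|\mc A_jh|\le C\|h\|_\rho$.
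\end{proof}

The last lemma adapts the joint entropy argument of Banerjee, Balasubramanian and Ghosal \cite{bbg}.

\begin{lemma}\label{lem:entropy}
There is a constant step-size $\eta>0$ such that $\frac1n\sum_i\E\,\sd_i(\widehat\nu)^2\le C/N$ for all $n,N,\kappa$. The expectation is over the initialization and the number of steps.
\end{lemma}
\begin{proof}
Let $U_{il}$ be the sum of $(m+1)^2(2\Delta)^{-m}$ over all walks that start at $i$ and visit $l$, where $m$ is the length of the walk. At most $(m+1)\Delta^m$ walks of length $m$ visit a given vertex, so all row and column sums of $U$ are at most $C$. Every first or second derivative of $K_i$ that involves $x_l$ or $x_l'$ is bounded by $CU_{il}$.

Write \eqref{eq:svgd} as $X\mapsto X+\eta F(X)$ on $\R^{Nn}$. Put $\Sigma=\sum_i\sd_i(\nu)^2$ and $V_N(X)=\sum_pV(x^p)$. The Jacobian of $F$ is $H=H'+H''$, where $H'$ differentiates the evaluation point and $H''$ differentiates $\nu$. The matrix $H'$ is block diagonal, and
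\[
|H'_{pi,pl}|\le CU_{il},\qquad |H'_{pi,pl}|^2\le CU_{il}\,\sd_i(\nu)^2,\qquad |H''_{pi,p'l}|\le CU_{il}/N .
\]
The middle bound follows from the reproducing property, which also gives $\|F\|^2\le CN\Sigma$. It follows that $\|H\|_{\rm F}^2\le C(N\Sigma+n)$ and $|\operatorname{tr}H''|\le Cn$. The Schur test bounds the operator norms of $H$ and $\nabla^2V$ by $C$. Moreover,
\[
\operatorname{tr}H'-\langle F,\nabla V_N\rangle=\sum_{p,i}\mc A_i\varphi_i^\nu(x^p)=N\Sigma .
\]
When $\eta\|H\|_{\rm op}\le1/2$, the update is a diffeomorphism and $\log\det(\mathrm{Id}+\eta H)\ge\eta\operatorname{tr}H-\eta^2\|H\|_{\rm F}^2$. Let $\mathsf{KL}_t$ be the relative entropy of the law of $X$ after $t$ steps with respect to $\pi^{\otimes N}$. A change of variables gives
\begin{align*}
\mathsf{KL}_{t+1}-\mathsf{KL}_t&=\E\big[V_N(X+\eta F)-V_N(X)-\log\det(\mathrm{Id}+\eta H)\big]\\
&\le-\eta N\,\E\Sigma+C\eta n+C\eta^2(N\,\E\Sigma+n).
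\end{align*}
For a small constant $\eta$, this is at most $-\eta N\,\E\Sigma/2+C\eta n$. Since $|\sum_cW_c|\le Cn$, we have $\mathsf{KL}_0\le CNn$. Summing over $t<N$ and using $\mathsf{KL}_N\ge0$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:svgd}
Suppose that Assumptions~\ref{as:decay} and~\ref{as:smooth} hold, and use the step-size of Lemma~\ref{lem:entropy}. There are constants $C$ and $C_0>1$, depending only on $\Delta,R,w,\delta,\bar\theta$, such that for $N\ge2$ and $\kappa\ge C\log N$,
\[
\frac1n\sum_{v\in\mc N}\E\operatorname{dist}\big(\widehat\nu_{\mc N_v^1},\pi_{\mc N_v^1}\big)\le CN^{-\alpha},\qquad\alpha=\frac{1-\delta}2\cdot\frac{\log(1/\theta)}{\log(C_0/\theta)}.
\]
\end{theorem}
\begin{proof}
Let $t\ge1$ satisfy $2(\Delta+1+tD)\le\kappa$. Fix $v$ and a test function $r$ on $A=\mc N_v^1$, and apply Proposition~\ref{prop:expansion} to $r/2$. By Lemma~\ref{lem:jet}, the roots have norm at most $C$, and the norms of the children of a cell sum to at most $4D$ times its norm. The cells of depth less than $t$ thus have total norm at most $C^t$. Their domains have at most $\Delta+1+tD$ vertices. Lemmas~\ref{lem:solve} and~\ref{lem:ksd} give
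\[
|\widehat\nu(r)-\pi(r)|\le C\theta^t+C^t\sum_{l\in\mc N_v^{1+tR}}\sd_l(\widehat\nu)^{1-\delta}.
\]
The right side does not depend on $r$, so it bounds the distance. Each $l$ appears for at most $\Delta^{2+tR}$ choices of $v$. Averaging over $v$ and using Jensen's inequality with Lemma~\ref{lem:entropy}, we obtain the bound $C\theta^t+C_0^tN^{-(1-\delta)/2}$. Finally, take $t=\lceil(1-\delta)\log N/(2\log(C_0/\theta))\rceil$.
\end{proof}

\begin{remark}
With $\kappa=\Theta(\log N)$, each kernel has $\operatorname{poly}(N)$ terms, so average error $\epsilon$ costs $n\cdot\operatorname{poly}(1/\epsilon)$ operations. Suppose in addition that $|W_c|\le w'$ for all cliques with at least two vertices. Then $M_{ul}\le2^{\Delta+1}w'$, so for small $w'$ Assumption~\ref{as:decay} holds with $R=1$ and $\theta=\mc O(w')$. The exponent $\alpha$ can therefore be made arbitrarily close to the Monte Carlo value $1/2$ when the interactions are weak enough, even with multimodal one-site factors. The guarantee is for the kernel defined above, at a random iterate, and on average over vertices.
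\end{remark}

\section{CONCLUSIONS}
We have characterized when local Stein identities on connected sets certify all conditional marginals of a bounded-degree graphical model with a linear program of polynomial size. This happens exactly when total influence decays, and otherwise the required level grows at least linearly in $1/\epsilon$. The same truncated expansion of the shadow reward gives a polynomial, dimension-free rate for a message-passing particle method. We have not optimized the exponents, which depend on the volume of a ball of radius $R$. Their sharp values remain open, as does the case where correlations decay in the unconditioned model but not under all evidence.

\end{document}
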